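# How Many Demonstrations Can Online Queries Replace? The Minimax Rate of Non-Realizable Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For a student that cannot represent its expert, Zhang et al. (2026) prove an offline lower bound governed by expert coverage $C_{\rm e}$ and an online upper bound governed by base-model coverage $C_{\rm b}$. We determine how far this comparison can be improved. Consider an optimal expert, $K$ student policies, $n$ demonstrations, and $m$ adaptive queries for the expert's probability of a response. For sufficiently large classes and no base model, the minimax error is
$$\Theta\Big(\min\Big\{1,\ \frac{C_{\rm e}\log K}{n\log(1+m/n)}\Big\}\Big).$$
Demonstrations therefore cannot replace queries, and queries replace demonstrations only at exponential cost. A base model with $C_{\rm b}\ge C_{\rm e}$ is worth $mC_{\rm e}/C_{\rm b}$ additional demonstrations. We also obtain tight rates for imperfect experts, verifier feedback, and demonstrations annotated with probabilities.

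## 1 Introduction

Imitation learning (IL) for language models draws on two resources. Offline methods, such as supervised fine-tuning, use responses written by an expert. Online methods, such as on-policy distillation, ask the expert to score responses written by the learner. Post-training pipelines commonly use both.

Zhang et al. (2026) locate the advantage of online IL in *non-realizability*, meaning that the expert lies outside the student class. Suppose an optimal expert covers an optimal student with density ratio $C_{\rm e}$. Their Theorem 1 shows that $n$ demonstrations leave error $\Omega(\min\{1,C_{\rm e}\log K/n\})$. Their Theorems 2 and 3 give an online guarantee in terms of the coverage of a base model, under a condition that aligns expert probabilities with reward.

These bounds involve different resources and different coefficients, and neither comes with a matching converse. They leave open whether interaction removes the offline bottleneck, or whether the assumed base model does.

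We resolve this by finding the minimax error as a joint function of both budgets and both coefficients, up to universal constants. Specifically:

1. Demonstrations alone turn the expert's coverage into coverage by a policy that the learner can run, even when most of them lie outside the support of every student (Section 4).
2. An algorithm with two batches of queries has effective sample size $\bar n\log(1+m/\bar n)$, where $\bar n$ counts real and simulated demonstrations (Section 5.1). No adaptive learner does better, even under perfect reward alignment (Section 5.2).
3. Querying expert probabilities improves on querying a verifier by at most a logarithmic factor, which is attained. Attaching probabilities to offline data yields only a square-root rate (Section 5.3).

## 2 Preliminaries

Logarithms are natural and $[Q]=\{1,\dots,Q\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. A positive number divided by zero is $\infty$, and $0\log(1+m/0)=0$.

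### 2.1 Problem Setting

We use the contextual bandit model of Zhang et al. The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite. Prompts follow an unknown distribution $\mathcal D$, and the reward $r:\mathcal X\times\mathcal Y\to[0,1]$ is unknown. Write $\mathbb P_\pi$ for the law of $x\sim\mathcal D$, $y\sim\pi(\cdot|x)$, and let $V(\pi)=\mathbb E_\pi r(x,y)$.

The learner knows a class $\Pi$ of at most $K\ge2$ policies, a base policy $\pi^{\rm b}$, and numbers $C_{\rm e}\in[3,\infty)$ and $C_{\rm b}\in[3,\infty]$. The expert $\pi^{\rm e}$ need not belong to $\Pi$.

**Assumption 1 (Coverage of one student).** The expert satisfies $V(\pi^{\rm e})\ge1-\delta$, and some $\pi^\star\in\Pi$ satisfies
$$\pi^\star(y|x)\le C_{\rm e}\,\pi^{\rm e}(y|x),\qquad \pi^\star(y|x)\le C_{\rm b}\,\pi^{\rm b}(y|x)\qquad\text{for all }x,y.$$

The value $C_{\rm b}=\infty$ means that the second condition is dropped. The assumption implies $V(\pi^\star)\ge1-C_{\rm e}\delta$. Taking $\delta=0$ and $C_{\rm b}=\infty$ gives the conditions of Zhang et al.'s Theorem 1. The restriction $C_{\rm e}\ge3$ keeps us away from the realizable case $C_{\rm e}=1$.

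### 2.2 Imitation Learning with Two Budgets

**Demonstrations.** The learner receives $n$ independent pairs from $\mathbb P_{\pi^{\rm e}}$.

**Queries.** In each of $m$ episodes, the learner sees a fresh $x\sim\mathcal D$, chooses any response $y$, and observes $\pi^{\rm e}(y|x)$. The choice may depend on everything seen so far.

**Definition 1 (Minimax error).** Let
$$\mathfrak R=\sup_{\mathcal X,\mathcal Y,\Pi,\pi^{\rm b}}\ \inf_{\text{learners}}\ \sup_{\mathcal D,r,\pi^{\rm e}}\ \big(1-\mathbb E\,V(\hat\pi)\big),$$
where the last supremum is over instances satisfying Assumption 1. The output $\hat\pi$ may be any policy.

Our algorithms return members of $\Pi$, and our hard instances have $V(\pi^\star)=1$. The rates are therefore unchanged if we require $\hat\pi\in\Pi$ or measure error against the best student. They involve three quantities:
$$C=\min\{C_{\rm e},C_{\rm b}\},\qquad \bar n=n+\frac{C}{C_{\rm b}}\,m,\qquad N_{\rm eff}=\bar n\log\Big(1+\frac m{\bar n}\Big).$$

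## 3 Related Work

**Online and offline IL.** DAgger uses interaction to control compounding errors (Ross et al., 2011), but log-loss cloning is already worst-case optimal under realizability (Foster et al., 2024). Recent separations concern noisy experts (Sriraman et al., 2026) and realizable value functions (Viano et al., 2026).

After Zhang et al., the closest work is Liu, Wei and Zimmert (2026). They compare online and offline probability feedback for minimizing reverse KL, and obtain a fast offline rate when the teacher covers *every* student. With an optimal teacher, that assumption makes every student optimal. We cover one unknown student, measure reward, and treat the two budgets jointly.

**Coverage from demonstrations.** Chen et al. (2025) introduce the coverage profile. They show that a model's coverage of the data distribution can converge faster by a logarithm of the allowed density ratio. Joshi et al. (2025) and Chakraborty and Ma (2026) find a similar logarithmic gain for pass@$k$ with a known reward class. We assume no reward class, and our data distribution need not be learnable. The policy we must cover is a minority component of the data, as in list-decodable learning (Charikar et al., 2017).

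**Learning with queries.** Hanneke et al. (2018) combine positive examples with validity queries. Without a coverage assumption, proper learning in their model can require exponentially many queries. For $Q$ labels with a single correct answer, Filmus et al. (2024) obtain bandit mistake bounds of order $Q\log K/\log Q$. Our rate at $n=0$ has the same form.

**Techniques.** Our first algorithm is a log-loss counterpart of the wealth-conserving estimator of Appel and Kosoy (2025), built from information projections (Csiszár, 1975). Their Hellinger guarantee does not give the logarithmic gain that we need. Our lower bound combines a stopped likelihood ratio with the second-moment calculation behind the leftover hash lemma (Impagliazzo et al., 1989). Diluting a hard problem with an uninformative prompt is standard (e.g., Rajaraman et al., 2020).

## 4 Demonstrations Suffice for Coverage

Demonstrations may fail to reveal which student is correct while still revealing where to look. We measure this by the coverage profile of Chen et al. (2025),
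$$\mathrm{Cov}_B(\pi\|\mu)=\mathbb P_\pi\big[\pi(y|x)>B\mu(y|x)\big].$$
To include simulated data later, we allow demonstrations that are sometimes missing.

**Definition 2 (Weighted demonstration).** A demonstration of weight $a\in(0,1]$ is a pair $(x,y)$ with $x\sim\mathcal D$ and $y\in\mathcal Y\cup\{\bot\}$, whose conditional law $p$ satisfies
$$p(y|x)\ge a\,\pi^\star(y|x)/C_{\rm e}\quad(y\in\mathcal Y),\qquad p(\mathcal Y|x)\le a.$$

An ordinary demonstration has weight one.

> **Theorem 1 (Transfer of coverage).** Given independent demonstrations whose known weights sum to $A$, there is an algorithm that returns a policy $\mu$ such that, for every $s>1$,
> $$\mathbb E\,\mathrm{Cov}_{sC_{\rm e}}(\pi^\star\|\mu)\le\frac{C_{\rm e}\log K}{A\,(\log s-1+1/s)}.$$

The algorithm treats each student $\pi$ as a bettor who claims that the expert dominates $\pi/C_{\rm e}$. It chooses a forecast at which the bettors' total wealth cannot grow. Whenever this forecast fails to cover $\pi^\star$, that bettor's expected log-wealth increases, and the total increase is at most $\log K$. The proof is in Appendix A.1.

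## 5 The Tradeoff Between Demonstrations and Queries

### 5.1 An Upper Bound from Two Batches of Queries

Suppose $C_{\rm b}>C_{\rm e}$. The learner proceeds in three steps.

1. **Simulate.** Spend half the queries on responses $y\sim\pi^{\rm b}(\cdot|x)$. Keep each with probability $\min\{1,a\pi^{\rm e}(y|x)/\pi^{\rm b}(y|x)\}$, where $a=C_{\rm e}/C_{\rm b}$, and otherwise record $\bot$. Skip this step if $C_{\rm b}=\infty$.
2. **Cover.** Apply Theorem 1 to the real and simulated demonstrations to obtain $\mu$.
3. **Select.** Spend the remaining queries on responses from $\mu$. Choose a student that is well covered by $\mu$ and is rarely seen to violate $\pi\le C_{\rm e}\pi^{\rm e}$.

If $C_{\rm b}\le C_{\rm e}$, the learner runs only the last step, with $\mu=\pi^{\rm b}$.

> **Theorem 2 (Upper bound).** Under Assumption 1, this algorithm returns $\hat\pi\in\Pi$ with
> $$1-\mathbb E\,V(\hat\pi)\le C_{\rm e}\delta+\frac{41\,C\log K}{N_{\rm eff}}.$$

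The rate comes from balancing two errors at density ratio $sC$. Covering costs about $C\log K/(\bar n\log s)$, while selecting costs about $sC\log K/m$. No alignment condition is needed. The selection rule and the proof are in Appendix A.2.

### 5.2 A Matching Lower Bound for Adaptive Learners

Further adaptivity might seem useful, since each answer can guide the next query. Our main result shows that it does not improve the rate. We require
$$\bar n>0,\qquad K\ge\big(8C(1+m/\bar n)\big)^4. \tag{1}$$
Some size condition is necessary, because the uniform mixture of $\Pi$ is always a base policy with coverage $K$.

> **Theorem 3 (Minimax rate).** Under (1),
> $$\mathfrak R\asymp\min\Big\{1,\ C_{\rm e}\delta+\frac{C\log K}{\bar n\log(1+m/\bar n)}\Big\}.$$
> The lower bound holds with deterministic students and known $\mathcal D$. For $\delta=0$, it holds on instances with $r(x,y)=\mathbf 1[\pi^{\rm e}(y|x)>0]$.

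The last instances satisfy Zhang et al.'s alignment and boundedness assumptions, with shaping function $f(p)=\mathbf 1[p>0]$, $\alpha=1$ and zero residual. The table lists special cases for $\delta=0$, with all rates capped at one.

| Resources | Minimax error |
|---|---|
| No base model, $m\le n$ | $C_{\rm e}\log K/m$ |
| No base model, $m\ge n$ | $C_{\rm e}\log K/\big(n\log(1+m/n)\big)$ |
| Base model, $n=0$ | $C_{\rm b}\log K/\big(m\log(1+C_{\rm b}/C)\big)$ |
| Equal budgets, $m=n$ | $\min\{C_{\rm e},C_{\rm b}\}\log K/n$ |

**Comparison with the offline lower bound.** The expression $C_{\rm e}\log K/n$ in Zhang et al.'s Theorem 1 is the exact rate of an *online* learner with $m\asymp n$ and no base model. Additional queries improve it only logarithmically. With fewer queries, the bound strengthens to $C_{\rm e}\log K/m$, however many demonstrations are available.

**Comparison with the online upper bound.** Their separation (Remark 2) bounds the online error by $C_{\rm b}\log K/m$ plus a term of order $m^{-1/2}$. Under Assumption 1 with an optimal expert, the square-root term can be removed and the other term divided by $\log(1+C_{\rm b}/C)$. No further improvement is possible. A good base model is also statistically unnecessary once demonstrations are available.

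**Proof idea.** Each prompt encodes a random table of the students' answers, and an observation is a noisy function of the correct student's entry. As long as the evidence for that student is limited, its entry on a fresh prompt is nearly uniform. Each observation then contributes little more than its mutual information under a *uniform* input, even if it was chosen adaptively. With about $Cq$ candidate responses, a demonstration contributes about $(\log q)/C$ and a query about $(\log q)/(Cq)$. We take $q\asymp m/\bar n$. A second construction, in which demonstrations carry no information, handles small $m$. See Appendix A.3.

### 5.3 The Role of Expert Probabilities

The comparison of offline and online IL changes both who writes the response and what is revealed about it. Two variants of Definition 1 separate these effects.

- In $\mathfrak R_{\rm scored}$, every demonstration also reveals its probability $\pi^{\rm e}(y|x)$.
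- In $\mathfrak R_{\rm verifier}$, every query returns $r(x,y)$ in place of $\pi^{\rm e}(y|x)$.

> **Theorem 4 (Other feedback).** Under (1), with $\delta=0$,
> $$\mathfrak R_{\rm scored}\asymp\min\Big\{1,\ \frac{C\log K}{N_{\rm eff}},\ \sqrt{\frac{C_{\rm e}\log K}{n}}\Big\},$$
> $$\mathfrak R_{\rm verifier}\asymp\min\Big\{1,\ \frac{\log K}{m/C_{\rm b}+(n/C_{\rm e})\log(1+m/n)}\Big\}.$$

Without a base model, reaching a small error $\epsilon$ takes $\Theta(C_{\rm e}\log K/\epsilon^2)$ scored demonstrations offline. With interaction, it takes $\Theta(C_{\rm e}\log K/\epsilon)$ observations in total. This separation holds with the same kind of feedback on both sides.

Zhang et al. also ask why distillation can be more efficient than learning from a verifier. In the present setting, the gain is $O(\log(1+C_{\rm b}/C))$. It is attained at $n=0$ and is absent without a base model. It comes from Step 1, which uses probabilities to simulate demonstrations. The proof is in Appendix A.4.

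## 6 Conclusion and Discussion

Under single-policy coverage, demonstrations identify responses worth testing, and queries determine which of them are correct. The effective sample size $\bar n\log(1+m/\bar n)$ describes the optimal combination, with the base model entering as a source of simulated demonstrations.

These are worst-case statistical results, and the hard instances depend on the budgets. The algorithms use the coverage bounds, enumerate $\Pi$, and explore with a policy that may lie outside $\Pi$. The lower bounds concern one sequence-level query per fresh prompt. Next-token distributions and repeated queries on a prompt may lead to different tradeoffs.

## A Proofs

### A.1 Proof of Theorem 1

**The forecast.** Fix a prompt and omit it from the notation. For a distribution $\nu$ on $\mathcal Y$ and $\pi\in\Pi$, consider
$$\lambda\mapsto\sum_y\max\{\pi(y)/C_{\rm e},\,\lambda\nu(y)\}.$$
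This function is continuous and convex. It equals $1/C_{\rm e}<1$ at zero and is at least one at $\lambda=1$. Hence it equals one at a unique $\lambda_\pi\in(0,1]$. Define the distribution
$$\Gamma_\pi(y)=\max\{\pi(y)/C_{\rm e},\,\lambda_\pi\nu(y)\}.$$
The map $\nu\mapsto\lambda_\pi$ has a closed graph and takes values in $[0,1]$, so it is continuous. For positive weights $w$, Brouwer's theorem therefore gives a distribution $\nu$ with
$$\nu=\frac{\sum_\pi w(\pi)\Gamma_\pi}{\sum_\pi w(\pi)}. \tag{2}$$
Set $M_\pi(y)=\Gamma_\pi(y)/\nu(y)$ if $\nu(y)>0$, and $M_\pi(y)=\lambda_\pi$ otherwise. Set $M_\pi(\bot)=1$. By (2), every $\Gamma_\pi$ vanishes wherever $\nu$ does. Consequently:

- (i) $\Gamma_\pi=M_\pi\nu$ and $M_\pi\ge\lambda_\pi>0$ on $\mathcal Y$.
- (ii) If $y\in\mathcal Y$ and $M_\pi(y)>\lambda_\pi$, then $\Gamma_\pi(y)=\pi(y)/C_{\rm e}$.
- (iii) $\sum_\pi w(\pi)M_\pi(y)\le\sum_\pi w(\pi)$ for all $y\in\mathcal Y\cup\{\bot\}$.

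**The algorithm.** Start from $w_1\equiv1$. At time $t$, let $\nu_t(\cdot|x)$ solve (2) with weights $w_t$ at each prompt $x$, and let $M_{t,\pi}(\cdot|x)$ be the associated multipliers. On receiving $(x_t,y_t)$, of weight $a_t$, update
$$w_{t+1}(\pi)=w_t(\pi)M_{t,\pi}(y_t|x_t).$$
At the end, return $\mu=\nu_t$ with probability $a_t/A$.

**Analysis.** By (iii), the total weight never exceeds $K$. Thus
$$\sum_t\log M_{t,\pi^\star}(y_t|x_t)\le\log K. \tag{3}$$
Condition on the past and on $x_t$. Write $M,\Gamma,\lambda$ for the objects associated with $\pi^\star$, and $p$ for the law of $y_t$. Since $\log(M/\lambda)\ge0$ and $\log\lambda\le0$, Definition 2 gives
$$\begin{aligned}
\mathbb E\log M(y_t)&=\sum_{y\in\mathcal Y}p(y)\log\frac{M(y)}\lambda+p(\mathcal Y)\log\lambda\\
&\ge a_t\Big[\sum_y\frac{\pi^\star(y)}{C_{\rm e}}\log\frac{M(y)}\lambda+\log\lambda\Big]
=a_t\sum_y\Gamma(y)\log M(y).
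\end{aligned}$$
The last equality uses (ii).

Let $\psi(s)=\log s-1+1/s$. This function is nonnegative on $(0,\infty)$ and increasing on $[1,\infty)$. By (i), $\sum_y\Gamma(y)/M(y)=1$, so
$$\sum_y\Gamma(y)\log M(y)=\sum_y\Gamma(y)\psi(M(y)).$$
Whenever $\pi^\star(y)>sC_{\rm e}\nu_t(y)$, we have $\Gamma(y)\ge\pi^\star(y)/C_{\rm e}$ and hence $M(y)>s$. Averaging over $x_t$, which is independent of $\nu_t$, gives
$$\mathbb E\log M_{t,\pi^\star}(y_t|x_t)\ge\frac{a_t\psi(s)}{C_{\rm e}}\,\mathbb E\,\mathrm{Cov}_{sC_{\rm e}}(\pi^\star\|\nu_t).$$
Sum over $t$ and apply (3). ∎

### A.2 Proof of Theorem 2

**Lemma 1 (Selection).** Fix a policy $\mu$ and $B\ge1$. Using $m'$ queries drawn from $\mu$, one can return $\hat\pi\in\Pi$ with
$$1-\mathbb E\,V(\hat\pi)\le C_{\rm e}\delta+2\,\mathrm{Cov}_B(\pi^\star\|\mu)+\frac{4B\log K}{m'}.$$
If $\delta=0$, verifier queries also suffice.

*Proof.* For probability queries, let $F_\pi=\{(x,y):\pi(y|x)>C_{\rm e}\pi^{\rm e}(y|x)\}$. For verifier queries, let $F_\pi=\{(x,y):\pi(y|x)>0,\ r(x,y)<1\}$. In both cases, a query determines membership in every $F_\pi$, and $F_{\pi^\star}$ contains no pair with $\mathcal D(x)>0$. Splitting the expected value of $1-r$ over $F_\pi$ and its complement gives
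$$1-V(\pi)\le\mathbb P_\pi(F_\pi)+C_{\rm e}\delta.$$
Define
$$\ell_\pi(x,y)=\sum_{y'}\pi(y'|x)\mathbf 1[\pi(y'|x)>B\mu(y'|x)]+B\,\mathbf 1[(x,y)\in F_\pi]\ \in[0,2B].$$
Let $\bar\ell_\pi$ be its mean under $\mathbb P_\mu$ and $\hat\ell_\pi$ its empirical mean. Return a minimizer of $\hat\ell_\pi$. Splitting $F_\pi$ according to whether $\pi>B\mu$ shows that $\mathbb P_\pi(F_\pi)\le\bar\ell_\pi$. Also, $\bar\ell_{\pi^\star}=\mathrm{Cov}_B(\pi^\star\|\mu)$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, each $\pi$ satisfies
$$\mathbb E\exp\Big(\frac{m'}{2B}\big(\bar\ell_\pi/2-\hat\ell_\pi\big)\Big)\le1.$$
Summing over $\pi$ and applying Jensen's inequality gives $\mathbb E\max_\pi(\bar\ell_\pi/2-\hat\ell_\pi)\le2B\log K/m'$. As $\hat\ell_{\hat\pi}\le\hat\ell_{\pi^\star}$, we conclude that $\mathbb E\bar\ell_{\hat\pi}\le2\bar\ell_{\pi^\star}+4B\log K/m'$. ∎

We now prove the theorem. Since $N_{\rm eff}\le m$, the claim is trivial if $m\le1$. It is also trivial if $\bar n=0$. If $C_{\rm b}\le C_{\rm e}$, apply Lemma 1 with $\mu=\pi^{\rm b}$, $B=C_{\rm b}$ and $m'=m$.

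Otherwise $C=C_{\rm e}$. In Step 1, response $y$ is drawn and kept with probability
$$p(y|x)=\min\{\pi^{\rm b}(y|x),\,a\pi^{\rm e}(y|x)\}\ge\pi^\star(y|x)/C_{\rm b}=a\pi^\star(y|x)/C_{\rm e}.$$
Moreover, $p(\mathcal Y|x)\le a$. Each such query is therefore a demonstration of weight $a$. Allotting $\lceil m/2\rceil$ queries to Step 1 gives total weight $A\ge\bar n/2$ and leaves $m'=\lfloor m/2\rfloor\ge m/3$ queries.

Put $\theta=m/\bar n$, $s=e\sqrt{1+\theta}$ and $B=sC$. Then $\psi(s)\ge\frac12\log(1+\theta)$. Theorem 1 and Lemma 1 yield
$$1-\mathbb E\,V(\hat\pi)\le C_{\rm e}\delta+\frac{8C\log K}{N_{\rm eff}}+\frac{12e\,C\sqrt{1+\theta}\,\log K}{m}.$$
The inequality $\log(1+\theta)\le\theta/\sqrt{1+\theta}$ gives $\sqrt{1+\theta}/m\le1/N_{\rm eff}$. Finally, $8+12e<41$. ∎

### A.3 Proof of Theorem 3

Theorem 2 gives the upper bound. For the lower bound, we analyze a guessing game, embed it in an imitation problem, and then choose the experts.

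#### Step 1: A guessing game

A *channel* $W=(W_z)_{z\in[Q]}$ is a family of distributions on a finite set. Put $\overline W=Q^{-1}\sum_zW_z$. Its mutual information under a uniform input is
$$I(W)=\frac1Q\sum_zD_{\rm KL}(W_z\|\overline W)=\min_R\frac1Q\sum_zD_{\rm KL}(W_z\|R), \tag{4}$$
where the minimum is over distributions $R$.

Let $h$ be uniform on $[K]$, and let $u_1,\dots,u_{T+1}$ be uniform on $[Q]^K$, all independent. In round $t\le T$, a player sees $u_t$ and adaptively chooses a channel $W^t$ with $I(W^t)\le\kappa_t$, where the numbers $\kappa_t$ are fixed. It observes $o_t\sim W^t_{u_t(h)}$. Finally it sees $u_{T+1}$ and guesses $u_{T+1}(h)$.

**Lemma 2.** If $Q\ge2$ and $K\ge(4Q)^4$, the guess is correct with probability at most
$$\frac34+\frac{5\sum_t\kappa_t}{2\log K}.$$

*Proof.* By conditioning on its random seed, assume the player is deterministic. Let $\mathbb E_0$ refer to the game in which $o_t\sim\overline W^t$. The likelihood ratio of the first $t$ rounds given $h=i$, relative to that game, is
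$$L_t(i)=\prod_{j\le t}\frac{W^j_{u_j(i)}(o_j)}{\overline W^j(o_j)}.$$
Let $\tau_i$ be the first time that $L_t(i)>\sqrt K$, or $\infty$ if there is none. Define
$$v_t(i)=\frac{L_t(i)\mathbf 1[\tau_i>t]}K,\qquad Z_t=\sum_iv_t(i),\qquad \omega_t(z)=\sum_iv_t(i)\mathbf 1[u_{t+1}(i)=z].$$
Then $v_t(i)\le K^{-1/2}$ and $\mathbb E_0Z_t\le1$. Given the first $t$ rounds, the entries of $u_{t+1}$ are independent and uniform. Each $\omega_t(z)$ therefore has conditional mean $Z_t/Q$, and their conditional variances sum to at most $\sum_iv_t(i)^2\le K^{-1/2}Z_t$. Hence
$$\mathbb E_0\max_z\omega_t(z)\le\frac1Q+\Big(\mathbb E_0\sum_z\big(\omega_t(z)-Z_t/Q\big)^2\Big)^{1/2}\le\frac1Q+K^{-1/4}\le\frac5{4Q}.$$
Let $F:[Q]\to[0,\infty)$ be determined by the first $t$ rounds and $u_{t+1}$, with $\sum_zF(z)\le c$ always. A change of measure gives
$$\mathbb E\big[\mathbf 1[\tau_h>t]\,F(u_{t+1}(h))\big]=\mathbb E_0\sum_z\omega_t(z)F(z)\le\frac{5c}{4Q}. \tag{5}$$

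First take $F(z)=D_{\rm KL}(W^{t+1}_z\|\overline W^{t+1})$ and $c=Q\kappa_{t+1}$. Given $h$, the first $t$ rounds and $u_{t+1}$, the increment $\log L_{t+1}(h)-\log L_t(h)$ has mean $F(u_{t+1}(h))$. Writing $\Lambda_i=L_{\min\{T,\tau_i\}}(i)$ and summing (5) over $0\le t<T$, we get
$$\mathbb E\log\Lambda_h\le\tfrac54\sum_t\kappa_t.$$
Changing measure at the bounded stopping time controls the negative part:
$$\mathbb E(\log\Lambda_h)_-=\frac1K\sum_i\mathbb E_0\big[\Lambda_i(\log\Lambda_i)_-\big]\le\frac1e.$$
On the event $\tau_h\le T$ we have $\log\Lambda_h>\frac12\log K$. Since $K\ge4096$, Markov's inequality gives
$$\mathbb P(\tau_h\le T)\le\frac{\frac54\sum_t\kappa_t+1/e}{\frac12\log K}\le\frac{5\sum_t\kappa_t}{2\log K}+\frac18.$$

Next take $t=T$ in (5), and let $F$ indicate the player's guess. The probability that the guess is correct and $\tau_h>T$ is at most $5/(4Q)\le5/8$. Adding the two bounds proves the lemma. ∎

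#### Step 2: Embedding the game

Let $\mathcal Y=[Q]\cup\{*_0,*_1\}$. A *local model with gap $\gamma>0$* assigns to each $z\in[Q]$ a finitely supported law $G_z$ of pairs $(g,\rho)$. Here $g$ is a distribution on $\mathcal Y$ and $\rho\in[0,1]^{\mathcal Y}$ is a reward vector. Under $G_z$ we require:

- Almost surely, $g(z)\ge1/C_{\rm e}$, $\rho(z)=1$ and $\sum_yg(y)\rho(y)\ge1-\delta$.
- For every $y\ne z$, $\mathbb E[1-\rho(y)]\ge\gamma$.

Each kind of observation defines a channel with input $z$. Draw $(g,\rho)\sim G_z$. A demonstration outputs $y\sim g$, or $(y,g(y))$ if it is scored. A query at $y$ outputs $g(y)$, or $\rho(y)$ for a verifier. Let $\kappa_{\rm D}$ bound the information (4) of the demonstration channel in use, and let $\kappa_{\rm Q}$ bound that of every available query.

**Lemma 3.** If $2\le Q\le C_{\rm b}$ and $K\ge(4Q)^4$, the corresponding minimax error is at least $\gamma\eta/16$, where
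$$\eta=\min\Big\{1,\ \frac{\log K}{20(n\kappa_{\rm D}+m\kappa_{\rm Q})}\Big\}.$$

*Proof.* Choose an integer $J\ge16(n+m+1)^2/\gamma$, and let $\mathcal X=\{x_0\}\cup([Q]^K\times[J])$. The distribution $\mathcal D$ puts mass $1-\eta$ on $x_0$ and spreads the rest uniformly. Student $\pi_i$ answers $u(i)$ at prompt $(u,j)$. At $x_0$, all students and the expert answer $1$, and $r(x_0,y)=\mathbf 1[y=1]$. The base policy is uniform on $[Q]$.

Draw $h$ uniformly from $[K]$. Given $h$, draw
$$\big(\pi^{\rm e}(\cdot|x),\,r(x,\cdot)\big)\sim G_{u(h)}$$
independently for every $x=(u,j)$. Each resulting instance satisfies Assumption 1 with $\pi^\star=\pi_h$, and $V(\pi_h)=1$. The average error of a learner is at least $\eta\,\mathbb E[1-r(x,\hat y)]$, where $x=(u,j)$ is a uniform test prompt other than $x_0$ and $\hat y\sim\hat\pi(\cdot|x)$.

Consider a modified experiment that redraws the pair from $G_{u(h)}$ at every occurrence of a prompt, including the test prompt. The two experiments can be coupled to agree unless an index $j$ repeats. This has probability at most $(n+m+1)^2/J\le\gamma/16$.

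In the modified experiment, condition on which training prompts equal $x_0$. Those rounds and all indices $j$ can be simulated without knowing $h$. The learner is then a player in Lemma 2. Averaged over the conditioning, its total information is
$$\eta(n\kappa_{\rm D}+m\kappa_{\rm Q})\le(\log K)/20.$$
Hence $\hat y\ne u(h)$ with probability at least $1/8$. The test reward is freshly drawn, so the expected loss is at least $\gamma/8$. In the original experiment it is at least $\gamma/16$. Some fixed instance has at least the average error. ∎

#### Step 3: Three local models

We specify $g$ on $[Q]$ and put any remaining mass on one of the two stars, chosen uniformly. Unless stated otherwise, $\rho(y)=\mathbf 1[g(y)>0]$. Each star then has reward zero with probability at least $1/2$. In every model, the law of the values at the stars is independent of $z$, so querying a star gives no information.

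**Model A: a random subset.** Let $k=\lfloor C_{\rm e}\rfloor$ and $Q=kq$ for an integer $q\ge2$. Let $g$ be uniform on a uniformly random $k$-subset $S\subset[Q]$ containing $z$. Any other element of $[Q]$ lies in $S$ with probability
$$\beta=\frac{k-1}{Q-1}\in\Big[\frac1{2q},\frac1q\Big],$$
so we may take $\gamma=1/2$.

A demonstration equals $z$ with probability $1/k=q/Q$, and equals any other given response with probability at most $1/Q$. Use the uniform distribution on $[Q]$ as $R$ in (4). A query at $y\in[Q]$ reveals a bit that is one if $z=y$ and is Bernoulli$(\beta)$ otherwise. Use Bernoulli$(\beta)$ as $R$. These choices give the valid bounds
$$\kappa_{\rm D}=\frac{\log q}k,\qquad\kappa_{\rm Q}=\frac{\log(1/\beta)}Q\le\frac{2\log q}{kq}.$$

**Model B: uninformative demonstrations.** Let $Q=\lfloor(C+1)/2\rfloor$, so that $\max\{2,C/3\}\le Q\le C$. Set $g(z)=1/C_{\rm e}$. For the other $y\in[Q]$, let $C_{\rm e}g(y)$ be independent and uniform on $\{0,1,2\}$. The total mass is at most $(2Q-1)/C_{\rm e}\le1$, and $\gamma=1/3$.

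Every $y\in[Q]$ is demonstrated with probability $1/C_{\rm e}$, whatever $z$ is. Thus $\kappa_{\rm D}=0$. Taking $R$ uniform on the three possible answers gives $\kappa_{\rm Q}=(\log3)/Q$.

**Model C: an imperfect expert.** Suppose $\delta>0$. Let $Q=2$, $g(1)=g(2)=1/C_{\rm e}$ and $\gamma=\min\{1/2,C_{\rm e}\delta\}$. Give reward one to $z$ and the chosen star, reward $1-\gamma$ to $3-z$, and reward zero to the other star. The expert's loss is $\gamma/C_{\rm e}\le\delta$, and $\kappa_{\rm D}=\kappa_{\rm Q}=0$.

#### Step 4: Choosing the model

By (1), Lemma 3 applies to Models B and C. Model C gives $\mathfrak R\gtrsim\min\{1,C_{\rm e}\delta\}$. Since a maximum of two terms is at least half their sum, it remains to prove
$$\mathfrak R\gtrsim\min\{1,C\log K/N_{\rm eff}\}. \tag{6}$$
Put $q_0=\min\{m/n,\,C_{\rm b}/C_{\rm e}\}$, which is finite because $\bar n>0$.

*Case $q_0<2$.* Either $n>m/2$ or $C/C_{\rm b}>1/2$, so $\bar n\ge m/2$. Since $\log(1+\theta)\ge\theta/2$ on $[0,2]$, we have $N_{\rm eff}\ge m/2$. Model B gives $\mathfrak R\gtrsim\min\{1,C\log K/m\}$, which implies (6).

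*Case $q_0\ge2$.* Now $C=C_{\rm e}$ and $m/q_0=\max\{n,mC_{\rm e}/C_{\rm b}\}\in[\bar n/2,\bar n]$. Taking $q=\lfloor q_0\rfloor$ gives
$$q\le2m/\bar n,\qquad m/q\le2\bar n. \tag{7}$$
In Model A, $Q\le C_{\rm e}q\le C_{\rm b}$. Also $Q\le2Cm/\bar n$, so (1) gives $K\ge(4Q)^4$. By (7), $\log q\le2\log(1+m/\bar n)$. Using $k\ge C/2$, we obtain
$$n\kappa_{\rm D}+m\kappa_{\rm Q}\le\frac{\log q}k\Big(n+\frac{2m}q\Big)\le\frac{5\bar n\log q}k\le\frac{20N_{\rm eff}}C.$$
Lemma 3 now gives (6). ∎

### A.4 Proof of Theorem 4

We keep the notation of Appendix A.3, with $\delta=0$.

**Scored demonstrations: upper bound.** Theorem 2 still applies. For the square-root bound we may assume $n\ge C_{\rm e}\log K$, and we use standard clipped importance weights. Let $\hat\pi$ maximize the empirical mean $\hat\phi(\pi)$ of
$$Y_\pi=\min\{\pi(y|x)/\pi^{\rm e}(y|x),\,C_{\rm e}\}$$
over the demonstrations. Its expectation is
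$$\phi(\pi)=\mathbb E_x\sum_y\min\{\pi(y|x),\,C_{\rm e}\pi^{\rm e}(y|x)\}.$$
The reward is one on the expert's support, so $\phi(\pi)\le V(\pi)\le1$. Also $\phi(\pi^\star)=1$ and $\mathbb EY_\pi^2\le C_{\rm e}$.

For $0<\xi\le1/C_{\rm e}$, the inequality $e^z\le1+z+z^2$ on $[0,1]$ gives $\mathbb Ee^{\xi(Y_\pi-\phi(\pi))}\le e^{\xi^2C_{\rm e}}$. Therefore
$$1-\mathbb E\,V(\hat\pi)\le\mathbb E\max_\pi\big(\hat\phi(\pi)-\phi(\pi)\big)\le\frac{\log K}{\xi n}+\xi C_{\rm e}.$$
Choosing $\xi=\sqrt{\log K/(nC_{\rm e})}$ gives $2\sqrt{C_{\rm e}\log K/n}$. The learner runs whichever algorithm has the smaller bound.

**Scored demonstrations: lower bound.** If $q_0\ge2$, every score in Model A equals $1/k$, so the proof of (6) is unchanged.

If $q_0<2$, use the following local model. Take $Q=\lfloor C\rfloor$ and $0<\gamma\le1/2$. Set $g(z)=1/C_{\rm e}$, and let $C_{\rm e}g(y)$ be independent Bernoulli$(1-\gamma)$ variables for the other $y\in[Q]$. With the conventions of Step 3, the gap is $\gamma$. By (4), a query has information at most $Q^{-1}\log\frac1{1-\gamma}\le2\gamma/Q$.

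For $y\in[Q]$, a scored demonstration equals $(y,1/C_{\rm e})$ with probability $1/C_{\rm e}$ if $y=z$, and $(1-\gamma)/C_{\rm e}$ otherwise. The probabilities of all outcomes involving a star are independent of $z$. Bounding KL divergence by $\chi^2$ divergence gives
$$D_{\rm KL}(W_z\|\overline W)\le\frac{(\gamma/C_{\rm e})^2(1-1/Q)}{(1-\gamma)/C_{\rm e}}\le\frac{2\gamma^2}{C_{\rm e}}.$$
Now choose
$$\gamma=\min\Big\{\frac12,\ \sqrt{\frac{C_{\rm e}\log K}n},\ \frac{Q\log K}m\Big\}.$$
The total information is at most $4\log K$, so Lemma 3 gives $\mathfrak R_{\rm scored}\gtrsim\gamma$. This suffices because $Q\ge C/2$ and $N_{\rm eff}\ge m/2$.

**Verifier: upper bound.** Write $\Phi=m/C_{\rm b}+(n/C_{\rm e})\log(1+m/n)$. Lemma 1 with $\mu=\pi^{\rm b}$ gives error at most $4C_{\rm b}\log K/m$. The algorithm of Theorem 2 without a base model queries only in Lemma 1, so it also works with a verifier. Its error is at most $41C_{\rm e}\log K/(n\log(1+m/n))$. The smaller of these bounds is $O(\log K/\Phi)$.

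**Verifier: lower bound.** Suppose $q_0<2$. Either $C_{\rm b}<2C_{\rm e}$, or else $C=C_{\rm e}$ and $m<2n$. In both cases $\Phi\ge m/(2C)$. In Model B the reward is a function of the expert probability. Its lower bound of order $\min\{1,C\log K/m\}$ therefore applies to verifier queries, and suffices.

Suppose $q_0\ge2$. Use the expert of Model A with a different reward: $\rho$ equals one on $S$ and is an independent fair bit at every other response. A response $y\in[Q]\setminus\{z\}$ is rewarded with probability $(1+\beta)/2\in[1/2,3/4]$, and a star with probability $1/2$. Thus $\gamma=1/4$, and (4) allows $\kappa_{\rm Q}=(\log2)/Q$. The demonstration channel is unchanged. By (7),
$$n\kappa_{\rm D}+m\kappa_{\rm Q}\le\frac1k\Big(n\log\Big(1+\frac mn\Big)+2n+\frac{2mC_{\rm e}}{C_{\rm b}}\Big)\lesssim\Phi.$$
The last step uses $k\ge C_{\rm e}/2$ and $n\le n\log(1+m/n)$, which holds because $m\ge2n$. Lemma 3 gives $\mathfrak R_{\rm verifier}\gtrsim\min\{1,\log K/\Phi\}$. ∎
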